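# What a Threshold Buys in Neural Subgraph Matching: Graph Homomorphism Has Sign-Rank $2^{\tilde\Theta(n^{4/3})}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Homomorphism is a standard semantics for matching a pattern $Q$ in a graph $G$. Neural matchers such as HFrame embed $Q$ and $G$ as vectors $e$ and $e'$, and report a match when $\|\max(0,e-e')\|_2^2\le t$. We ask how the threshold $t$ affects the dimension needed to answer every query on $n$-vertex graphs correctly. For $t=0$ the dimension is $2^{\Theta(n^2)}$. We show that for every $t\in(0,1)$, with pattern embeddings of bounded precision, it is $2^{\tilde\Theta(n^{4/3})}$. Our main theorem is the lower bound, which determines the sign-rank of graph homomorphism, and of non-induced subgraph isomorphism, up to logarithmic factors in the exponent. It holds on unlabeled undirected graphs, even after filtering by dual simulation.

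**Keywords:** Graph Matching, Order Embedding, Expressive Power, Sign-Rank

## 1 Introduction

Pattern matching asks whether a pattern $Q$ occurs in a graph $G$. Two semantics are common. (1) Under isomorphism, distinct vertices of $Q$ must have distinct images. (2) Under homomorphism, they may share an image.

Neural matchers avoid search by using order embeddings [2, 3]. They compute a vector for $Q$ and a vector for $G$, and test whether the second dominates the first. Guo et al. [1] bring this approach to homomorphism. Their framework HFrame (a) prunes $G$ with the dual simulation algorithm DualSim, (b) computes nonnegative unit vectors $e,e'\in\mathbb R^d$ with a network HGIN, and (c) accepts when

$$\mathcal M(e,e'):=\|\max(0,e-e')\|_2^2\le t .$$

They also show that a fixed dimension $d$ cannot suffice. That argument uses $2d$ distinct labels and exact dominance, *i.e.,* $t=0$, and DualSim handles its hard instances. The deployed model uses $t=0.1$, introduced to improve generalization. The effect of $t$ on expressive power was not examined.

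This leaves three questions. (1) Does a positive threshold reduce the dimension, even when no error is allowed? (2) If so, what is the optimal dimension? And (3) does DualSim reduce it further when the label set is fixed?

**Contribution.** We answer these questions for patterns and graphs with at most $n$ vertices.

(1) For every $t\in(0,1)$, we give error-free embeddings by nonnegative unit vectors with $\log d=O(n^{4/3}\log^{5/3}n)$ (Theorem 1). For comparison, $t=0$ forces $\log d=\Theta(n^2)$ (Theorem 2).

(2) As our main result, we prove that homomorphism and non-induced subgraph isomorphism have sign-rank $2^{\Omega(n^{4/3}/\log^{8/3}n)}$ (Theorem 3). This is superpolynomial in the number $n^n$ of candidate mappings, although the validity of each single mapping is a linear test.

(3) We deduce that the exponent $4/3$ is optimal for HFrame with bounded-precision embeddings, whatever its depth and weights (Theorem 4).

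**Related work.** The relevant work falls into two groups.

*Dimension of embeddings.* The case $t=0$ is the order dimension of Dushnik and Miller [4], which Sarangi et al. [5] study for multiset containment. For inner-product embeddings the corresponding quantity is sign-rank. It has been applied to top-$k$ retrieval [6], to reachability in hierarchies [7] and to multi-vector retrieval [8]. We know of no earlier bound of this kind for matching one graph into another.

*Sign-rank.* Forster [9] proved the first exponential lower bound for an explicit matrix. Encoding his inner-product matrix into $n$-vertex graphs gives $2^{\Omega(n)}$. Razborov and Sherstov [10] proved $2^{\Omega(N^{1/3})}$ for a disjunction of disjointness tests on $N$ bits, and Sherstov and Wu [11] reached $2^{\Omega(N^{1-\epsilon})}$ for deeper circuits. The difficulty here is that about $n^{4/3}$ disjointness tests must fit into $n$ vertices, so the tests must share their inputs.

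We borrow several tools. Theorem 1 applies the argument of Klivans and Servedio [12] for DNF formulas. Theorem 3 follows [10] in pairing Forster's theorem with a dual witness. Lemma 4 extends a lemma of Razborov [14] from one set per party to many. The measure $\omega$ is a variant of Špalek's witness for OR [15], whose tail decay is used in [11, 16] to meet a bound on total weight. Intersecting codewords [17] and label-removing gadgets [18] are standard, and Lemma 5 uses a ratio induction familiar from partition functions [19]. The main new ingredient is a witness that survives simultaneous bounds on all row and column sums of a table.

## 2 Preliminaries

Logarithms are to base 2, and $\tilde\Theta$ hides powers of $\log n$.

**Graphs.** Graphs are directed, with vertex and edge labels from a fixed finite set. Each has a designated vertex, its *pivot*. An undirected edge is a pair of opposite edges.

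**Homomorphism.** We write $Q\to G$ if some mapping $V_Q\to V_G$ preserves labels, edges and the pivot. We write $Q\hookrightarrow G$ if some such mapping is injective, which is non-induced subgraph isomorphism.

**Problem definition.** A *scheme* is a pair of arbitrary maps $Q\mapsto e(Q)$ and $G\mapsto e'(G)$ into $\mathbb R^d$. It is *exact at threshold $t$* if

$$\mathcal M(e(Q),e'(G))\le t\iff Q\to G$$

for all inputs of the given sizes. Exactness for $\hookrightarrow$ is defined likewise. A scheme has *precision $b$* if each coordinate of $e$ takes at most $2^b$ values, *e.g.,* $b=32$ for single-precision floats. The map $e'$ is unrestricted. We seek the least $d$.

**Sign-rank.** The sign-rank of a relation is the least rank of a real matrix that is positive on related pairs and negative on all others.

**Existing results.** We use the following facts.

(F1) [13] For $\epsilon\le1/3$, a conjunction of $w$ literals is approximated pointwise within $\epsilon$ by a polynomial of degree $O(\sqrt{w\log(1/\epsilon)})$.

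(F2) [9] Let a real matrix have rank $r$ and no zero entry. Then there are unit vectors $f(x),f'(y)\in\mathbb R^r$ such that $\langle f(x),f'(y)\rangle$ has the sign of entry $(x,y)$, and $\mathbb E_x\langle f(x),f'(y)\rangle^2=1/r$ for every $y$, where $x$ is uniform.

(F3) [20] Polynomials of degree $O(\ell)$ over $\mathbb F_2$ can be multiplied by a circuit with $O(\ell\log\ell\log\log\ell)$ gates of fan-in at most two.

(F4) [21] The irreducible representation $V_\lambda$ of the symmetric group $S_U$ has dimension equal to the number of standard tableaux of shape $\lambda$. Its subspace fixed by $S_a$ has dimension equal to the number of those tableaux that have $1,\dots,a$ in the first row.

## 3 Embeddings for homomorphic mapping

We construct a scheme for patterns with at most $n$ vertices and graphs with at most $m$ vertices, where $n,m\ge2$.

*Overview.* For fixed $G$, the condition $Q\to G$ is a DNF formula in the edges of $Q$. We represent it by the sign of a low-degree polynomial, as in [12], and then evaluate the polynomial with $\mathcal M$.

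*Embeddings of $Q$.* Fix one numbering of each pattern by $1,\dots,|V_Q|$, with pivot 1. An *atom* states that a given vertex has a given label, or that a given labeled edge is present. There are $N=O(n^2)$ atoms. Let $X$ be the set of atoms true in $Q$, viewed also as a Boolean vector.

Put $s=(m+1)^n$. Let $y\in\{0,1\}^r$ list the values at $X$ of all multilinear monomials of degree at most $\Delta$, where $\Delta$ is a sufficiently large constant times $N^{1/3}\log^{2/3}s$. Then $r\le(N+1)^\Delta$.

*Embeddings of $G$.* Consider the at most $s$ partial maps $\varphi$ from $[n]$ to $V_G$ that send 1 to the pivot. Let $S_\varphi$ be the set of atoms whose image under $\varphi$ is undefined or false in $G$. Then $Q\to G$ if and only if $X$ is disjoint from some $S_\varphi$. For $\hookrightarrow$, use only injective $\varphi$.

We find a polynomial $p_G$ of degree at most $\Delta$ that is positive exactly in this case, and negative otherwise. If $\ln s\ge N$, interpolation gives one. Otherwise put $w=\lceil N^{2/3}\ln^{1/3}s\rceil$, and call a set *long* if it has more than $w$ atoms.

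(1) Build a decision tree. While long sets remain, query an atom that lies in at least a $w/N$ fraction of them. If the atom is in $X$, discard the sets that contain it. If not, delete it from all sets. Every path has at most $1+(N/w)\ln s$ positive answers.

(2) At leaf $i$, every remaining set has at most $w$ atoms. By (F1), approximate the indicator that $X$ avoids it within $1/(3s)$. Let $p_i$ be the sum of these approximations minus $1/2$. It has degree $O(\sqrt{w\log s})$, and has the correct strict sign on all inputs that reach leaf $i$.

(3) Number the leaves with positive branches first, and let $J_i$ be the set of atoms answered positively on the way to leaf $i$. An input $X$ reaches the first leaf with $J_i\subseteq X$. Hence for small $\epsilon>0$ we may take

$$p_G(X)=\sum_i\epsilon^i\,p_i(X)\prod_{a\in J_i}X_a .$$

Write $p_G(X)=\sum_{a\le r}c_ay_a$.

*Normalization.* Let $\tau=\min(t,1-t)$ and $\alpha=\sqrt{\tau/r}$. For small $\epsilon'>0$, put $\beta_a=\alpha-\sqrt{\alpha^2/4-\epsilon'c_a}\in[0,0.6\alpha]$. Define

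$$e(Q)=\big(\alpha y,\ \alpha(\mathbf 1-y),\ \sqrt{1-\tau},\ 0\big),$$

$$e'(G)=\big(\beta,\ \tfrac\alpha2\mathbf 1,\ \sqrt{1-\tau}-\sqrt{t-\tau/4},\ \beta_*\big).$$

The vector $e(Q)$ has norm 1. The coordinates of $e'(G)$ before $\beta_*$ are nonnegative, and their squares sum to at most $0.61\tau+1-\tau<1$. Choose $\beta_*\ge0$ to make the norm 1.

*Prediction function.* We obtain

$$\mathcal M=\sum_a y_a\big(\tfrac{\alpha^2}4-\epsilon'c_a\big)+\sum_a(1-y_a)\tfrac{\alpha^2}4+t-\tfrac\tau4=t-\epsilon'p_G(X).$$

**Complexity.** The dimension is $2r+2$, so we have proved the following.

**Theorem 1.** *For every $t\in(0,1)$, both $\to$ and $\hookrightarrow$ have an exact scheme of precision 1, with nonnegative unit vectors, such that $\log d=O(n^{4/3}\log^{2/3}m\,\log n)$. The logarithms of their sign-ranks obey the same bound.*

## 4 Theoretical analysis

From now on $m=n$. We first treat $t=0$, and then show that Theorem 1 is nearly optimal. Complete proofs of Theorems 2 and 3 are in the Appendix.

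**(1) Zero threshold.** Here we drop normalization, since a nonnegative unit vector dominates no other.

**Theorem 2.** *The least dimension of an exact scheme for $\to$ at $t=0$ is $2^{\Theta(n^2)}$, even with unrestricted precision.*

*Proof sketch.* One coordinate per pattern suffices. Conversely, there are $2^{\Omega(n^2)}$ pairs $(Q_x,G_x)$ such that $Q_x\to G_y$ exactly when $x\ne y$. No coordinate can reject two of these pairs. □

**(2) Positive threshold.** We consider arbitrary low-rank predictors first, and then HFrame.

*(a) Sign-rank.* A single bound covers both semantics, with or without pivots.

**Theorem 3.** *Consider a real matrix indexed by pairs $(Q,G)$ of connected, unlabeled, undirected graphs with at most $n$ vertices. Suppose that it is positive whenever $Q\hookrightarrow G$, and negative whenever $Q$ has no homomorphism to $G$, even ignoring pivots. Then its rank is $2^{\Omega(n^{4/3}/\log^{8/3}n)}$.*

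*Proof sketch.* Take $k\approx n^{1/3}$, up to logarithms. (a) The pattern stores $k^3$ sets $A_i$, and the graph stores $O(k^3)$ sets $B_j$. Each set takes part in $\Theta(k)$ disjointness tests, and matching depends only on the table of sizes $|A_i\cap B_j|$. (b) Averaging a predictor over inputs with the same table gives nearly a polynomial of degree $O(k^4)$, provided that row and column sums are small. (c) If the rank is low, this average is noticeably negative at some typical table. (d) A signed measure built around that table shows that no such polynomial exists. □

Together with Theorem 1, this shows that both relations have sign-rank $2^{\tilde\Theta(n^{4/3})}$.

*(b) HFrame.* HFrame is more than a scheme, because its embedding of $G$ depends on $Q$ in two ways. DualSim prunes $G$, and HGIN is told the set $\mathcal L_Q\subseteq[n]$ of lengths of cycles through the pivot of $Q$. Neither changes the exponent.

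**Theorem 4.** *Suppose that HFrame, with dimension $d$, precision $b$ and any threshold, is correct on all inputs with at most $n$ vertices. Then*

$$\log d+b=\Omega(n^{4/3}/\log^{8/3}n).$$

*The same holds for every exact scheme for $\to$ or $\hookrightarrow$.*

*Proof.* The graphs used to prove Theorem 3 are unlabeled and undirected, and have no isolated vertex. On them DualSim returns $V_Q\times V_G$ and prunes nothing. Hence

$$\mathcal M=\sum_{\mathcal L\subseteq[n]}\ \sum_{i\le d}\ \sum_{a}\mathbf 1[\mathcal L_Q=\mathcal L,\ e_i(Q)=a]\cdot\max\big(0,a-e'_i(G,\mathcal L)\big)^2,$$

where $a$ ranges over the values of $e_i$. For small $\epsilon>0$, the matrix $t+\epsilon-\mathcal M$ has the signs required in Theorem 3. Its rank is at most $2^{n+b}d+1$, and the claim follows. □

*Remarks.* (1) The isomorphic semantics defined in [1] is the induced one, and it is much cheaper. A graph has at most $2^n$ induced patterns. Assign to the patterns sets of which none is covered by $2^n$ others, and embed $G$ as the union of the sets of its induced patterns. Such sets exist on $2^{O(n)}$ points [22]. This gives an exact scheme with $t=0$, $b=1$ and $d=2^{O(n)}$.

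(2) Theorem 1 concerns the prediction function. Its scores can be extremely close to $t$, and we do not claim that HGIN computes or learns these embeddings.

(3) The lower bounds are worst-case and asymptotic, with very small constants. Theorem 3 has no precision assumption, but Theorem 4 gives nothing once $b$ exceeds its right-hand side.

## 5 Conclusion

A positive threshold lowers the logarithm of the dimension needed for exact homomorphism matching from $\Theta(n^2)$ to $\tilde\Theta(n^{4/3})$. At bounded precision no choice of encoders does better, even with the filtering and cycle information of HFrame. The exact logarithmic factors, and the case of unrestricted real pattern embeddings, remain open.

## A Appendix

### A.1 Removing labels

Let $H$ be a bipartite undirected graph, without a pivot, with vertex labels in $[L]$. Let $R$ be the graph on $\mathbb Z_{20L+1}$ that joins distinct vertices at cyclic distance at most 3. Form $H^\circ$ from the disjoint union of $H$ and $R$: join each vertex with label $\lambda$ to $0$ and $9\lambda$, erase the labels, and take $0$ as the pivot. The result is connected.

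**Lemma 1.** *If there is a label-preserving homomorphism from $Q$ to $G$, then $Q^\circ\to G^\circ$. If it is injective, then $Q^\circ\hookrightarrow G^\circ$. If there is none, then $Q^\circ$ has no homomorphism to $G^\circ$, even ignoring pivots.*

*Proof.* For the first two claims, extend the mapping by the identity on $R$.

Now take any homomorphism from $Q^\circ$ to $G^\circ$. A clique of $G^\circ$ that meets $G$ has at most two vertices in $G$ and at most one in $R$. Every vertex of $R$ lies in a 4-clique, so $R$ is mapped into $R$.

The graph $R$ is not 4-colorable, since its independent sets have at most $5L$ vertices. After any vertex is deleted, coloring the other $20L$ cyclically with four colors is proper. Hence the map on $R$ is onto, and so is an automorphism.

The vertices $0$ and $9\lambda$ are at distance $3\lambda$ in $R$. So a vertex of $Q$ with label $\lambda$ goes to a common neighbor of two vertices at distance $3\lambda\ge3$ in $R$. Such a neighbor lies in $G$ and has label $\lambda$. □

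### A.2 Proof of Theorem 2

For the upper bound, give both maps the coordinate $\mathbf 1[H\to\cdot\,]$ for each of the $2^{O(n^2)}$ patterns $H$.

For the lower bound, let $x,y\subseteq[k]^2$ have size $\lfloor k^2/2\rfloor$. The pattern $Q_x$ has distinctly labeled vertices $p,q,a_i,b_j$ for $i,j\in[k]$. Its edges are $pq$, all $pa_i$, all $qb_j$, and $a_ib_j$ for $(i,j)\in x$.

The graph $G_y$ has copies $p^h,q^h$ for $h\in[k]$, and copies $a_i^\alpha,b_j^\beta$ for $\alpha,\beta\in\{0,1\}$. Each copy has the label of its original. The edges are:

- $p^iq^j$ for $(i,j)\in y$;
- $p^ha_i^\alpha$ unless $(h,\alpha)=(i,0)$, and $q^hb_j^\beta$ unless $(h,\beta)=(j,0)$;
- $a_i^\alpha b_j^\beta$ unless $\alpha=\beta=1$.

Both graphs are bipartite. A homomorphism picks $(i,j)\in y$, which forces the images $a_i^1$ and $b_j^1$. All other $a$'s and $b$'s may take copy 0. So a homomorphism exists exactly when $y\not\subseteq x$, *i.e.,* when $x\ne y$. Apply Lemma 1, which leaves $O(k)$ vertices.

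Each $x$ needs a coordinate $i$ with $e_i(Q^\circ_x)>e_i'(G^\circ_x)$. If $x\ne y$ used the same coordinate, then

$$e_i(Q^\circ_x)>e'_i(G^\circ_x)\ge e_i(Q^\circ_y)>e'_i(G^\circ_y)\ge e_i(Q^\circ_x),$$

a contradiction. Thus $d\ge\binom{k^2}{\lfloor k^2/2\rfloor}$. □

### A.3 Proof of Theorem 3

Let $k$ be a sufficiently large multiple of $10^4$, and let $\eta=10^{-4}$. Fix a constant $\delta$, the reciprocal of an integer, so small that $\rho=\sqrt{8\delta}$ satisfies $\rho^\eta\le2^{-10^4}$. Put

$$K=1000k,\quad \ell=k^3,\quad D=\eta k^4,\quad W=k^2\lceil\log k\rceil^2,\quad \sigma=W/\delta,\quad U=20KW/\delta^2 .$$

We build graphs with $O(k^3\log^2k)$ vertices that force rank at least $2^{k^4}$. Taking $k=\Theta((n/\log^2n)^{1/3})$ then proves the theorem. The proof has six steps.

#### (1) Codes

**Lemma 2.** *(a) There is a linear code $\mathcal C\subseteq\mathbb F_2^\ell$ with a linear functional $\chi:\mathcal C\to\mathbb F_2$ that has the following properties. Call $z$ odd if $\chi(z)=1$, and even otherwise.*

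- *(i) The supports of any two odd words share at least $\ell/10$ positions.*
- *(ii) For any set of at most $\ell/1000$ positions, some odd word vanishes on it.*
- *(iii) Some circuit of size $O(\ell\log^2\ell)$ has range $\{(z,\chi(z)):z\in\mathcal C\}$.*

*(b) There is a distribution $\mathcal H$ on $\{0,1\}^K$, supported on words of weight at least $0.4K$, under which any $k$ bits are uniform and independent.*

*Proof.* By Hoeffding's inequality, a uniform word of length $L$ has weight outside $[0.4L,0.6L]$ with probability at most $2e^{-L/50}$. Also, $[L]$ has at most $(1000e)^{L/1000}\le2^{0.012L}$ subsets of size at most $L/1000$.

(a) Take a random $\ell\times(\ell/50)$ Toeplitz matrix $M$ over $\mathbb F_2$. For $v\ne0$, the word $Mv$ is uniform. By a union bound we can fix $M$ so that all these words have weight in $[0.4\ell,0.6\ell]$. Then $M$ is injective. Let $\mathcal C$ be its image. Two nonzero words share at least $(0.4+0.4-0.6)\ell/2$ positions, which gives (i).

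By counting, some vector $w\in\mathbb F_2^{\ell/50}$ is not a sum of at most $\ell/1000$ rows of $M$. Set $\chi(Mv)=\langle w,v\rangle$. Then (ii) follows by linear algebra. Multiplication by $M$ is part of a polynomial product, so (F3) gives (iii).

(b) Take a uniform $K\times(K/50)$ matrix $M'$ and a uniform vector $c$. By the two estimates above, with probability $1-o(1)$ all words $M'v+c$ have weight at least $0.4K$ and any $k$ rows of $M'$ are independent. Fix such a choice, and let $v$ be uniform. □

#### (2) The graphs

Take $k^2$ *groups*, each with its own $k$ *rows* and $K$ *columns*. Identify the $\ell$ rows with the positions of $\mathcal C$. A *cell* is a row together with a column of the same group. A *line* is a row or a column.

A *table* $C$ assigns a nonnegative integer to each of the $\ell K$ cells, and $|C|$ is its total. A cell with value 0 is *empty*. A line is *heavy* if its sum exceeds $W$, and a table is *light* if it has no heavy line.

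An input $x$ gives each row $i$ a set $A_i\subseteq[U]$ of size $\sigma$, with the sets disjoint within each group. An input $y$ gives each column $j$ a set $B_j$ under the same conditions. The table of $(x,y)$ is $C_{ij}=|A_i\cap B_j|$. Every light table occurs, since $W\le\sigma$ and $(k+K)\sigma\le U$.

We distinguish two kinds of tables.

- A table is *positive* if, for some odd $z$, the rows in the support of $z$ have empty cells in pairwise distinct columns.
- A table is *negative* if the support of every odd $z$ contains a row with no empty cell.

**Lemma 3.** *There are connected, unlabeled, undirected graphs $Q_x^\circ$ and $G_y^\circ$ with $O(k^3\log^2k)$ vertices such that the following holds. If the table of $(x,y)$ is positive, then $Q^\circ_x\hookrightarrow G^\circ_y$. If it is negative, there is no homomorphism, even ignoring pivots.*

*Proof.* We construct labeled graphs using the circuit of Lemma 2. A *wire* is a circuit input or a gate output.

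The pattern $Q_x$ has one vertex for each element of $[U]$, each wire and each gate, all with labels of their own. It also has one vertex for each row, labeled by its group. A gate is adjacent to its wires. Row $i$ is adjacent to the elements of $A_i$ and to the wire carrying $z_i$.

The graph $G_y$ has the following vertices, with the corresponding labels:

- one copy of each element;
- copies 0 and 1 of each wire, except that the wire carrying $\chi(z)$ has only copy 1;
- for each gate, one copy per choice of copies of its wires that is consistent with the gate, adjacent to the chosen copies;
- for each group, its $K$ columns and $k$ *idle* vertices, all with the label of the group.

Column $j$ is adjacent to the elements outside $B_j$, and to copy 1 of the wire $z_i$ for every row $i$ of its group. An idle vertex is adjacent to all elements, and to copy 0 of these wires.

A label-preserving homomorphism evaluates the circuit, and so selects an odd word $z$. If $z_i=1$, it sends row $i$ to a column $j$ of its group with $A_i\cap B_j=\emptyset$. So the table is not negative.

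Conversely, suppose that an odd word $z$ shows the table to be positive. Choose an evaluation of the circuit with output $z$. Send the rows in its support to their distinct columns, and the other rows to distinct idle vertices. This homomorphism is injective.

Both graphs are bipartite, with elements and wires on one side. Both have $O(U+\ell\log^2\ell)$ vertices and labels. Apply Lemma 1. □

#### (3) From vectors to polynomials

**Lemma 4.** *Keep any subset of the groups, and let $x,y,C$ refer only to these. Let $f(x),f'(y)$ be unit vectors, and let $P(C)$ be the mean of $\langle f(x),f'(y)\rangle$ over the pairs with table $C$. There is a polynomial $p$ of degree at most $2D$ in the cell values such that*

$$|P(C)-p(C)|\le\rho^D\ \text{ for light }C,\qquad |p(C)|\le2(2|C|+2)^{2D}\ \text{ for all }C.$$

*Proof.* (a) *Levels.* Consider one group and a light table $C$. Given $C$, each of $x$ and $y$ is uniform, by symmetry under $S_U$. We use $L^2$ norms for the uniform distributions. The operator

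$$(\mathcal T_Cg)(y)=\mathbb E[g(x)\mid y,C]$$

commutes with $S_U$.

On either side, let *level $h$* be the sum of the isotypic components with $\lambda_1=U-h$. The levels are orthogonal, $\mathcal T_C$ preserves them, and level 0 consists of the constants.

By (F4), an irreducible subspace at level $h$ contains a nonzero vector fixed by $S_{U-h}$, and is spanned by its translates. So every function at level $h$ is a linear combination of functions that depend on the assignment of only $h$ elements.

(b) *Contraction.* We show that $\|\mathcal T_Cg\|\le\rho^h\|g\|$ for $g$ at level $h\ge1$.

For $S\subseteq[U]$, let $\Pi_S$ be the orthogonal projection that averages over permutations fixing $S$ pointwise. Thus $(\Pi_Sg)(x)$ is the mean of $g$ over the inputs that agree with $x$ on $S$. Let $A_0$ be the set of elements in no $A_i$. The *profile* of $(x,S)$ is $(|S\cap A_i|)_{0\le i\le k}$. Let $\Phi(a)$ be the mean of $(\Pi_Sg)(x)^2$ over the pairs with profile $a$.

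The function $\Phi$ is nondecreasing. Indeed, given $(x,S')$ with profile $a'\ge a$, choose a uniform $S\subseteq S'$ with profile $a$. This choice uses only $x|_{S'}$. So $(\Pi_Sg)(x)$ is the conditional mean of $(\Pi_{S'}g)(x)$ given $(S,x|_S)$, and Jensen's inequality applies.

Now draw $(x,y)$ with table $C$, and put $S=\bigcup_jB_j$. Given $(S,x|_S)$, the inputs $x$ and $y$ are independent. Hence $\|\mathcal T_Cg\|^2\le\Phi(a)$, where $a$ is the profile of $(x,S)$. Here $a_i\le W$ for $i\ge1$, and $a_0\le K\sigma=\delta U/20$.

Compare this with a uniform set $S'$ of size $U'=2\delta U$, independent of $x$. Its profile $a'$ has $\mathbb Ea_i'=2W$ for $i\ge1$, and $\mathbb Ea_0'\ge\delta U$. Each variance is at most the corresponding mean. By Chebyshev's inequality, $a'\ge a$ with probability $1-O(k/W)\ge1/2$. Therefore

$$\Phi(a)\le2\,\mathbb E_{S'}\|\Pi_{S'}g\|^2=2\langle g,\Pi g\rangle,\qquad\text{where }\Pi=\mathbb E_{S'}\Pi_{S'}.$$

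The operator $\Pi$ is central in the group algebra, so it acts on $V_\lambda$ as a scalar. By taking traces and using (F4), this scalar is the fraction of standard tableaux of shape $\lambda$ that have $1,\dots,U-U'$ in the first row. It is zero if $h>U'$.

Otherwise, let $N_\lambda$ count the standard tableaux of $\lambda$ with its first row removed. The numerator of the fraction is at most $\binom{U'}hN_\lambda$. The denominator is at least $\binom{U-h}hN_\lambda$: put $1,\dots,h$ in the first row, and choose any $h$ other numbers for the lower rows. So the scalar is at most $(U'/(U-h))^h\le(4\delta)^h$. Since $2(4\delta)^h\le\rho^{2h}$, the claim follows.

(c) *Truncation.* Given the table, the groups are independent. So the operator for all kept groups is the tensor product of the operators $\mathcal T_C$. It preserves the total level, and has norm at most $\rho^h$ at total level $h$.

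Project every coordinate $f_a$ and $f'_a$ onto total level at most $D$. This changes $P(C)$ by at most $\rho^D\sum_a\|f_a\|\|f_a'\|\le\rho^D$.

By (a), what remains is the mean of a fixed linear combination of functions that each inspect at most $2D$ pairs (group, element). In each group, record the row, if any, and the column, if any, of every element. Given $C$, these records form a uniform arrangement of a multiset whose multiplicities are affine in $C$. The probability of prescribed records at $h$ elements is a product of falling factorials of these multiplicities, of total degree $h$, divided by $U(U-1)\cdots(U-h+1)$. So the mean is a polynomial $p$ of degree at most $2D$.

(d) *Growth.* Expand $p(C)=\sum_{|J|\le2D}c_J\prod_{ij}\binom{C_{ij}}{J_{ij}}$, where $J$ ranges over tables. A term with non-light $J$ vanishes on light tables, so we delete it.

For light $J$, the coefficient $c_J$ is a finite difference of order $|J|$ over tables $J'\le J$. These are light, so $|p(J')|\le2$ and $|c_J|\le2^{2D+1}$. Finally,

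$$\sum_{|J|\le2D}\prod_{ij}\binom{C_{ij}}{J_{ij}}=\sum_{h\le2D}\binom{|C|}h\le(|C|+1)^{2D}.\qquad\square$$

#### (4) A table with a noticeable score

Suppose that a matrix as in Theorem 3 has rank less than $2^{k^4}$ on the pairs $(Q_x^\circ,G_y^\circ)$. Add a small constant to remove any zero entries. The resulting rank is $r\le2^{k^4}$. By (F2), we obtain $F(x,y)=\langle f(x),f'(y)\rangle$ with the same signs, and $\mathbb E|F|\ge\mathbb EF^2=1/r$ for independent uniform $x,y$.

Call a group *crowded* if one of its lines has sum above $W/2$. Call a table *typical* if it has fewer than $\eta k^2$ crowded groups and fewer than $\eta\ell$ empty cells. Typical tables are negative, by Lemma 2(i).

We claim that the table of $(x,y)$ is atypical with probability $2^{-\Omega(k^4\log^2k)}$. Fix $y$. First assign the elements independently in each group, giving each row probability $\sigma/U$ and otherwise assigning no row. Every cell then has mean $\mu=\sigma^2/U=W/(20K)$.

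- Any $h$ given cells are all empty with probability at most $e^{-h\mu}$. So at least $\eta\ell$ cells are empty with probability at most $(\ell Ke^{-\mu})^{\eta\ell}$.
- A line sum is binomial with mean at most $W/20$. By Chernoff's bound, it exceeds $W/2$ with probability at most $2^{-W/2}$. So at least $\eta k^2$ groups are crowded with probability at most $2^{k^2}(2K\,2^{-W/2})^{\eta k^2}$.

Both bounds are $2^{-\Omega(k^4\log^2k)}$. Conditioning on $|A_i|=\sigma$ for all $i$ makes $x$ uniform. This is the most likely vector of sizes, so conditioning costs a factor of at most $(U+1)^\ell=2^{O(k^3\log k)}$. The claim follows.

Since $|F|\le1$, some typical table $C^*$ therefore satisfies $\mathbb E[F\mid C^*]\le-1/(2r)$. By averaging, we can fix both inputs in the crowded groups of $C^*$ so that this inequality is preserved.

From now on, all tables equal $C^*$ on these groups. The terms *line* and *light*, and the total $|C|$, refer only to the other groups. Lemma 4, applied to the other groups, gives $P$ and $p$. The table $C^*$ is light, and

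$$P(C^*)\le-\frac1{2r}.\tag{1}$$

Call a row *frozen* if it lies in a crowded group or has an empty cell in $C^*$, and *free* otherwise. At most $2\eta\ell$ rows are frozen.

#### (5) A signed measure

We write $\mathbf 1_w$ for the point mass at $w$.

*Cells.* Lagrange interpolation at the nodes $1$ and $1000h^2$, for $1\le h\le k$, gives a signed measure $\omega$ on these nodes with

$$\sum_w\omega(w)\phi(w)=\phi(0)\quad\text{for all polynomials }\phi\text{ of degree at most }k.\tag{2}$$

Here $\omega(1)>0$, and

$$|\omega(1000h^2)|=\frac2{1000h^2-1}\cdot\frac{k!^2}{(k-h)!\,(k+h)!}\le\frac{2e^{-h^2/(2k)}}{1000h^2-1}.$$

Thus $\sum_{w>1}|\omega(w)|e^{w/(2K)}\le0.005$. Since $\omega$ has total mass 1, also $\omega(1)\le1.005$.

Let $\omega_+$ and $\omega_-$ be the positive and negative parts of $\omega$, and put $\theta=0.01-\|\omega_-\|_1\in[0.005,0.01]$. For a cell $ij$ in a free row, define

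$$\nu^1_{ij}=\frac{\omega_++\theta\mathbf 1_{C^*_{ij}}}{1.01},\qquad\nu^0_{ij}=\frac{\omega_-+\theta\mathbf 1_{C^*_{ij}}}{0.01},\qquad\bar\nu_{ij}=\frac{\nu_{ij}^0+\nu_{ij}^1}2 .$$

These are probability measures on $\{1,\dots,W\}$. Each gives $C^*_{ij}$ mass at least $1/202$, and each satisfies

$$\mathbb E_w\exp\big(\max(0,w-C^*_{ij})/(2K)\big)\le2.\tag{3}$$

Put $\kappa(1)=2.02$ and $\kappa(0)=-0.02$. Then

$$\tfrac12\kappa(1)\nu^1_{ij}+\tfrac12\kappa(0)\nu^0_{ij}=\omega.\tag{4}$$

*Rows.* For a free row $i$ and a column $j$ of its group, define two measures on the values of the row:

$$\mathrm{On}_{ij}=(\mathbf 1_0\text{ in column }j)\otimes\bigotimes_{j'\ne j}\bar\nu_{ij'},\qquad
\mathrm{Off}_{ij}=\mathbb E_{\xi\sim\mathcal H}\Big[\kappa(\xi_j)\bigotimes_{j'}\nu_{ij'}^{\xi_{j'}}\Big].$$

Under $\mathrm{On}_{ij}$, exactly the cell $ij$ is empty. Under the signed measure $\mathrm{Off}_{ij}$, no cell is empty. They have the following property.

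(∗) *Suppose that $\phi_j$ is a polynomial of degree at most $k$, and that fewer than $k$ of the other functions $\phi_{j'}$ are nonconstant. Then $\prod_{j'}\phi_{j'}(C_{ij'})$ has the same integral under $\mathrm{On}_{ij}$ and $\mathrm{Off}_{ij}$.*

Indeed, the integral under $\mathrm{Off}_{ij}$ involves at most $k$ bits of $\xi$, so we may take $\xi$ uniform. It then factors over the cells, and (4) and (2) apply in column $j$.

*Tables.* Let $\pi$ be a uniformly random injection that sends each free row to a column of its group. Let $\mathcal C_0$ be the subcode of words that vanish on the frozen rows. For $z\in\mathcal C_0$, keep the frozen rows at their values in $C^*$, and on the free rows put

$$\Lambda_z=\mathbb E_\pi\Big[\bigotimes_{z_i=1}\mathrm{On}_{i\pi(i)}\otimes\bigotimes_{z_i=0}\mathrm{Off}_{i\pi(i)}\Big].$$

Our witness is

$$\Psi=\sum_{z\in\mathcal C_0\text{ odd}}\Lambda_z-\sum_{z\in\mathcal C_0\text{ even}}\Lambda_z .$$

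Averaging over $\pi$ will make $\Lambda_z$ nonnegative. Injectivity of $\pi$ will ensure that few lines reveal few bits of $z$. For the first point we need a bound on permanents.

**Lemma 5.** *Let $(a_{ij})$ have at most $k$ rows, $K$ columns and entries in $\{1,-1/101\}$, with at least $0.4K$ ones in each row. For sets $I$ of rows and $V$ of columns, let $Z(I,V)$ be the sum of $\prod_{i\in I}a_{i\pi(i)}$ over all injections $\pi:I\to V$. If $|V|\ge K-k+|I|$, then $Z(I,V)\ge(K/10)^{|I|}$.*

*Proof.* Call such pairs $(I,V)$ admissible. We show by induction on $|I|$ that they satisfy $Z(I,V)>0$, and $Z(I,V)\ge(K/10)Z(I-i,V)$ for all $i\in I$. The base case is $Z(\emptyset,V)=1$.

Let $(I+i,V)$ be admissible, with $i\notin I$, and let $j\in V$. Then $(I,V-j)$ is admissible, and

$$Z(I,V)=Z(I,V-j)+\sum_{i'\in I}a_{i'j}Z(I-i',V-j).$$

By induction, the sum has absolute value at most $(10k/K)Z(I,V-j)$. So $Z(I,V)/Z(I,V-j)\in[0.99,1.01]$. Row $i$ has at least $0.399K$ ones in $V$. Therefore

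$$Z(I+i,V)=\sum_{j\in V}a_{ij}Z(I,V-j)\ge\Big(\frac{0.399K}{1.01}-\frac K{101\cdot0.99}\Big)Z(I,V)\ge\frac K{10}Z(I,V).\qquad\square$$

**Lemma 6.** *The measure $\Psi$ has the following properties.*

- *(a) $\Psi(C)>0$ only if $C$ is positive, and $\Psi(C)<0$ only if $C$ is negative.*
- *(b) $\Psi(C^*)\le-2^{-8000k^4}$ and $\|\Psi\|_1\le6^\ell$.*
- *(c) Let $T$ be a set of at most $\eta\ell$ lines, let $g$ be any function of the cells on these lines, and let $q$ be a polynomial of degree at most $2D$. Then $\sum_C\Psi(C)g(C)q(C)=0$.*
- *(d) The tables with more than $\eta\ell$ heavy lines have $|\Psi|$-mass $2^{-\Omega(k^4\log^2k)}$.*

*Proof.* In $\Lambda_z$, fix $\pi$ on the rows with $z_i=1$, and fix a word $\xi^i$ for each free row with $z_i=0$. What remains is a product probability measure, multiplied by the scalar $\mathbb E_\pi\prod_{z_i=0}\kappa(\xi^i_{\pi(i)})$.

This scalar is at most $2.02^\ell\le3^\ell$. It is at least $10^{-\ell}$, by Lemma 5 applied in each group with $a_{ij}=\kappa(\xi^i_j)/2.02$ and with $V$ the set of unused columns. So $\Lambda_z$ is a nonnegative combination of product probability measures, with total weight between $10^{-\ell}$ and $3^\ell$.

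(a) For odd $z$, the measure $\Lambda_z$ is supported on positive tables, since $\pi$ is injective.

Let $z$ be even. In the support of $\Lambda_z$, every row with an empty cell is frozen or has $z_i=1$. Suppose that an odd word $z'\in\mathcal C$ were supported on such rows. Then the odd words $z'$ and $z+z'$ would share only frozen rows, contrary to Lemma 2(i). So $\Lambda_z$ is supported on negative tables.

(b) The table $C^*$ is negative, so

$$-\Psi(C^*)\ge\Lambda_0(C^*)\ge10^{-\ell}\,202^{-\ell K}\ge2^{-8\ell K}=2^{-8000k^4}.$$

Also $\|\Psi\|_1\le|\mathcal C_0|\,3^\ell\le6^\ell$.

(c) By linearity, let $q$ be a monomial and let $g$ be the indicator of one assignment to the cells on $T$. Then $gq$ is a product of functions of single cells. Fix $\pi$. Call a free row $i$ *exposed* in any of the following cases.

- The row $i$ or the column $\pi(i)$ belongs to $T$. As $\pi$ is injective, this covers at most $\eta\ell$ rows.
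- Its group has at least $k/2$ columns in $T$. This covers at most $2\eta\ell$ rows.
- The monomial $q$ has degree at least $k/2$ in row $i$. This covers at most $4D/k=4\eta\ell$ rows.

For fixed $\pi$ and $z$, the integral of $gq$ factors over the rows. By (∗), the factor of an unexposed free row does not depend on $z_i$.

At most $9\eta\ell<\ell/1000$ rows are exposed or frozen. By Lemma 2(ii), some odd word $z^0$ vanishes on all of them. The involution $z\mapsto z+z^0$ of $\mathcal C_0$ preserves the integral and exchanges odd and even words. So the terms cancel for each $\pi$.

(d) Let $Y(C)=\sum_{ij}\max(0,C_{ij}-C^*_{ij})$. By (3) and the decomposition above,

$$\sum_C|\Psi(C)|\,e^{Y(C)/(2K)}\le6^\ell2^{\ell K}.$$

Every line has sum at most $W/2$ in $C^*$, and a cell lies on at most two lines. So a table with more than $\eta\ell$ heavy lines has $Y\ge\eta\ell W/4$. By Markov's inequality, such tables have mass at most

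$$6^\ell\,2^{\ell K}\,e^{-\eta\ell W/(8K)}=2^{-\Omega(k^4\log^2k)}.\qquad\square$$

#### (6) The contradiction

By Lemmas 3 and 6(a), $\Psi(C)P(C)\ge0$ for every light table $C$. Keeping only the term $C^*$, and using (1) and Lemma 6(b), we get

$$\sum_{C\text{ light}}\Psi(C)P(C)\ge\frac{2^{-8000k^4}}{2r}\ge2^{-8001k^4-1}.\tag{5}$$

On the other hand, inclusion–exclusion over sets $T$ of lines gives

$$\sum_{C\text{ light}}\Psi(C)p(C)=\sum_T(-1)^{|T|}\sum_C\Psi(C)\,\mathbf 1[\text{all lines of }T\text{ are heavy in }C]\;p(C).$$

The terms with $|T|\le\eta\ell$ vanish by Lemma 6(c). There are $2^{O(k^3)}$ other sets $T$. On the support of $\Psi$ we have $|C|\le\ell KW$, so Lemma 4 gives $|p(C)|\le2^{O(k^4\log k)}$. By Lemma 6(d), the whole sum therefore has absolute value $2^{-\Omega(k^4\log^2k)}$.

Since $|P-p|\le\rho^D\le2^{-10^4k^4}$ on light tables,

$$\sum_{C\text{ light}}\Psi(C)P(C)\le6^\ell\,2^{-10^4k^4}+2^{-\Omega(k^4\log^2k)}\le2^{-9000k^4}.$$

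This contradicts (5). Hence the rank is at least $2^{k^4}$, which proves Theorem 3. □
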